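# Retaining the precision of the mixed model for repeated measures in randomized trials with many visits

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Du (2021) proved that an improved mixed model for repeated measures (IMMRM) is robust to misspecification and asymptotically at least as precise as the standard analyses of a longitudinal trial. Their theorem fixes the number of visits $K$ and requires complete records to have positive probability. We give a finite-sample version that needs neither condition. We construct a cross-fitted estimator whose mean squared error with $n$ participants is at most $1+O(K^a/n)$ times the value given by the IMMRM variance formula. The exponent is $a=1$, $2$ or $3$ according to whether the whole record, every pair of visits, or only every single visit is observed with probability bounded away from zero. The outcomes need only satisfy second- and fourth-moment conditions. We prove matching lower bounds for all estimators, even when the Gaussian working model is correct. Hence the precision of IMMRM is uniformly attainable if and only if $K^a=o(n)$. IMMRM itself can fail once $K$ exceeds $\sqrt n$ in order, even when half of the records are complete.

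*Keywords: cross-fitting, intermediate outcomes, minimax lower bound, non-monotone missingness*

## 1 Introduction

Randomized trials often measure the outcome at many visits, although the primary analysis concerns only the last one. When the final outcome is missing for some participants, their earlier measurements can recover part of the lost information. Electronic diaries and wearable devices supply many such measurements. They also produce many missingness patterns and few complete records.

The usual tool for such data is the mixed model for repeated measures (MMRM; Mallinckrodt et al., 2008). Wang and Du (2021) showed that a misspecified MMRM can be less precise than the analysis of covariance (ANCOVA). They proposed IMMRM, which gives each arm its own regression coefficients and covariance matrix. Under missingness completely at random, their Theorem 1 states that IMMRM is asymptotically normal under arbitrary misspecification and at least as precise as ANCOVA and two common forms of MMRM. The theorem holds the number of visits fixed, requires complete records, and assumes the same missingness distribution in all arms and strata. It does not say how large the trial must be. On this point the authors suggest more than 20 participants per parameter, and IMMRM has of order $K^2$ parameters.

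In this article, we determine the order of the required sample size. We propose a cross-fitted estimator, CF-MMRM, that allows missingness to depend on arm and stratum and does not need complete records. In the setting of Wang and Du, its asymptotic covariance is no larger than that of IMMRM. For a fixed number of covariates, our results are as follows.

| Observed with probability bounded below | Minimax relative excess mean squared error | IMMRM precision is uniformly attainable iff |
|---|---|---|
| the whole record | order $K/n$ | $K=o(n)$ |
| every pair of visits | order $K^2/n$ | $K^2=o(n)$ |
| every single visit | order $K^3/n$ | $K^3=o(n)$ |

CF-MMRM attains each rate without logarithmic factors, and no estimator has a better rate. A sample that is large relative to the number of parameters is therefore unnecessary in the first row and insufficient in the third.

Our work is related to several lines of research. Covariate adjustment under stratified randomization is studied by Bugni et al. (2019) and Ye et al. (2023), and we take the idea of stratum-specific adjustment from Ye et al. (2022). For non-monotone missingness with a fixed set of variables and some complete records, Berrett (2024) attains the semiparametric bound under smoothness conditions, and Xu et al. (2025) approximate the efficient estimator in closed form. Our weights are generalized least squares weights. These also underlie the estimators of Schaden and Ullmann (2020) and Cowen-Breen et al. (2026), and the latter give finite-sample bounds for a covariance matrix estimated from complete vectors. Kackar and Harville (1984) approximate the cost of estimating a fixed number of covariance parameters. Risebrow and Berrett (2026) obtain minimax results for regression with missing covariates, which is a different target.

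When only the final outcome can be missing, our problem reduces to regression adjustment or semi-supervised mean estimation. There, the effect of growing dimension and the value of cross-fitting are known (Wager et al., 2016; Zhang et al., 2019; Lei and Ding, 2021; Zhang and Bradic, 2022). The first row of the table extends this picture to arbitrary patterns. To our knowledge, the sharp rates in the other two rows are new.

Section 2 gives a motivating example and Section 3 states the assumptions. Section 4 defines the estimators, Section 5 presents the results, and Section 6 discusses their limits. All proofs are in the Supplementary Material.

## 2 Motivating example: a daily diary

Consider a hypothetical 12-week trial with a daily symptom score, so that $K=84$. An unstructured covariance matrix has 3570 parameters per arm. If records are lost only through moderate dropout, a fixed fraction of them is complete. If instead each day is missed independently with probability $0.1$, a record is complete with probability about $1.4\times10^{-4}$, although each pair of days is observed with probability $0.81$. Finally, if participants are assigned different recording weeks to reduce their burden, some pairs of days may rarely or never be observed together. These three situations correspond to the three rows of the table.

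## 3 Definition and assumptions

### 3.1 Data generating distributions

Participant $i=1,\dots,n$ has a randomization stratum $S_i$, other baseline variables $X_i\in\mathbb R^p$ with $p\ge0$, and a treatment $A_i\in\{0,\dots,J\}$. Under treatment $j$, the potential outcomes are $Y_i(j)\in\mathbb R^K$, and $M_i(j)\in\{0,1\}^K$ indicates which of them would be observed. We observe $S_i$, $X_i$, $A_i$, $M_i=M_i(A_i)$, and the entries of $Y_i(A_i)$ selected by $M_i$. Let $W_i$ collect $S_i$, $X_i$ and all the $Y_i(j)$ and $M_i(j)$. The estimand is
$$\Delta^*=\mathbf L\mu,\qquad \mu_j=E[Y_K(j)],\qquad \mathbf L=(-1_J\ \ I_J).$$

Put $d=p+K$ and $U(j)=(X,Y(j))\in\mathbb R^d$. Let $\nu_{js}$ and $\Omega_{js}$ be the mean and covariance of $U(j)$ given $S=s$. Fix $\gamma\in(0,1/2]$.

**Assumption 1.**

(a) (Super-population) The $W_i$ are independent with common distribution $P$, and $P(S=s)\ge\gamma$ for every stratum $s$.

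(b) (Missing completely at random within arm and stratum) For each $j$, $M(j)$ is independent of $U(j)$ given $S$.

(c) (Moments) For all $j,s,t$ and $x\in\mathbb R^d$,
$$\Omega_{js}\succeq\gamma I,\qquad E[U_t(j)^2\mid S=s]\le\gamma^{-1},\qquad E[\{x^\top(U(j)-\nu_{js})\}^4\mid S=s]\le\gamma^{-1}(x^\top\Omega_{js}x)^2 .$$

No linearity, normality or covariance structure is assumed. The largest eigenvalue of $\Omega_{js}$ may be of order $d$, as it is with a random intercept. Any fixed distribution with finite fourth moments and nonsingular $\Omega_{js}$ satisfies (c) for some $\gamma$.

We consider three successively weaker positivity conditions, each required for all $j$ and $s$:

- **(P1)** $P(M_1(j)=\dots=M_K(j)=1\mid S=s)\ge\gamma$.
- **(P2)** $P(M_t(j)=M_u(j)=1\mid S=s)\ge\gamma$ for all visits $t,u$.
- **(P3)** $P(M_t(j)=1\mid S=s)\ge\gamma$ for all visits $t$.

Let $\mathcal P_a$ be the set of distributions satisfying Assumption 1 and (P$a$). We say that missingness is *homogeneous* if the law of $M(j)$ given $S=s$ does not depend on $(j,s)$. Wang and Du (2021) assume homogeneous missingness and (P1).

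### 3.2 Simple and stratified randomization

Write $S^n=(S_1,\dots,S_n)$ and $A^n=(A_1,\dots,A_n)$. The design specifies the law of $A^n$ given $S^n$, with target proportions $\pi_j\ge\gamma$. Let $n_s$ be the size of stratum $s$, and let $n_{js}$ be the number of its members assigned to arm $j$.

**Assumption 2.** Given $S^n$, the vector $A^n$ is independent of $(W_1,\dots,W_n)$, and $P(A_i=j\mid S^n)=\pi_j$. Moreover, $P(|n_{js}-\pi_jn_s|>x\sqrt n)\le\gamma^{-1}e^{-\gamma x^2}$ for all $x>0$.

For small enough $\gamma$, this covers simple randomization and stratified permuted blocks of bounded size. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\gamma$ and may change from line to line. The numbers of arms and strata are at most $1/\gamma$.

## 4 Estimators

### 4.1 IMMRM and its asymptotic covariance

IMMRM fits, in each arm, a Gaussian linear regression of the outcome vector on $X$ and the stratum indicators, with an unstructured covariance matrix. The fit is by maximum likelihood. The fitted final outcomes are then averaged over all participants.

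For a positive definite $\Sigma\in\mathbb R^{K\times K}$ and a pattern $m$, let $V_m(\Sigma)$ be the inverse of the submatrix of $\Sigma$ selected by $m$, padded with zeros. For a random pattern $M$ that observes each visit with positive probability, define
$$H=E[V_M(\Sigma)],\qquad \lambda=H^{-1}e_K,\qquad u(m)=V_m(\Sigma)\lambda,\qquad v=e_K^\top H^{-1}e_K, \tag{1}$$
where $e_t$ is the $t$-th coordinate vector.

Let $\bar g_j$ be the population least squares predictor of $Y_K(j)$ from $X$ and the stratum indicators. Let $\bar\Sigma_j$ be the covariance of the residual of $Y(j)$ from this regression, and let $\bar v_j$ be given by (1) with $\Sigma=\bar\Sigma_j$. Under homogeneous missingness, the asymptotic covariance derived by Wang and Du (2021) is
$$\mathbf V^{\rm IMMRM}=\mathbf L\{\operatorname{diag}(\bar v_j/\pi_j)+\operatorname{Var}(\bar g)\}\mathbf L^\top. \tag{2}$$
We use (2) as a definition when $K$ grows or (P1) fails.

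### 4.2 A stratum-specific benchmark

Now regress $Y(j)$ on $(1,X)$ separately in each stratum. Let $R(j)$ be the population residual and $\Sigma_{js}$ its covariance given $S=s$. Let $g_j=Y_K(j)-R_K(j)$, which is a function of $(X,S)$. Define $\lambda_{js},u_{js},v_{js}$ by (1), using $\Sigma_{js}$ and the law of $M(j)$ given $S=s$. Put
$$\varphi_{ij}=\frac{I\{A_i=j\}}{\pi_j}u_{jS_i}(M_i)^\top R_i(j)+g_j(X_i,S_i)-\mu_j,$$
and $\varphi_i=(\varphi_{i0},\dots,\varphi_{iJ})^\top$. Our benchmark is
$$\mathbf V^*=\operatorname{Var}(\mathbf L\varphi_i)=\mathbf L\{\operatorname{diag}(E[v_{jS}]/\pi_j)+\operatorname{Var}(g)\}\mathbf L^\top. \tag{3}$$
It is the same for all designs satisfying Assumption 2 with the given $\pi_j$.

### 4.3 Cross-fitted MMRM

Within each arm and stratum, assign participants alternately to two folds in order of enrollment. A *cell* $\mathcal I$ consists of the participants of all arms in one stratum and one fold. Let $\mathcal I'$ be the other cell of the same stratum.

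Fix an arm $j$. Let $O_{ij}\subset\{1,\dots,d\}$ index the observed coordinates of $U_i(j)$. If $A_i\ne j$, these are just the coordinates of $X_i$.

**Step 1.** For each $i\in\mathcal I$, use the arm-$j$ participants of $\mathcal I'$ to form a matrix $B_i$ indexed by $O_{ij}$. There are two versions.

- *Completer version.* Let $\widehat\Omega$ be the sample covariance of the complete records. Let $B_i$ be the submatrix of $\widehat\Omega+n^{-1}I$ on $O_{ij}$.
- *Pairwise version.* Let $\widehat\Omega_{tu}$ be the sample covariance among records containing coordinates $t$ and $u$. Let $B_i$ be the Frobenius projection of the submatrix of $\widehat\Omega$ on $O_{ij}$ onto the convex set $\{B:B\succeq\gamma I,\ \max_tB_{tt}\le\gamma^{-1}\}$.

Sample covariances use the unbiased divisor, and are set to zero when fewer than two records are available.

**Step 2.** Let $(\widehat w_{ij})_{i\in\mathcal I}$ solve
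$$\text{minimize }\sum_{i\in\mathcal I}w_i^\top B_iw_i\quad\text{subject to}\quad \operatorname{supp}(w_i)\subset O_{ij},\quad \sum_{i\in\mathcal I}w_i=|\mathcal I|e_d. \tag{4}$$
The problem is infeasible only if no arm-$j$ final outcome is observed in the cell. In that case, set the weights to zero.

**Step 3.** Put $\widehat\mu_j=n^{-1}\sum_{i=1}^n\widehat w_{ij}^\top U_i(j)$ and $\widehat\Delta=\mathbf L\widehat\mu$.

For variance estimation, let $\widehat\nu_{js}$ be the coordinatewise mean of the observed values in arm $j$ and stratum $s$, with an empty mean set to zero. Define
$$\widehat\varphi_{ij}=\widehat w_{ij}^\top\{U_i(j)-\widehat\nu_{jS_i}\}+e_d^\top\widehat\nu_{jS_i}-\widehat\mu_j,\qquad \widehat{\mathbf V}=n^{-1}\sum_i\mathbf L\widehat\varphi_i\widehat\varphi_i^\top\mathbf L^\top.$$

## 5 Main results

### 5.1 Finite-sample and asymptotic theory

**Theorem 1.** *Let $a\in\{1,2,3\}$ and $P\in\mathcal P_a$, and let Assumption 2 hold. Use the completer version if $a=1$ and the pairwise version otherwise.*

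*(i) If $d^a\le cn$, then $|E\widehat\Delta-\Delta^*|\le Ce^{-cn}$,*
$$E\Big|\widehat\Delta-\Delta^*-\frac1n\sum_{i=1}^n\mathbf L\varphi_i\Big|^2\le \frac{Cd^a}{n^2}, \tag{5}$$
*and*
$$nE[(\widehat\Delta-\Delta^*)(\widehat\Delta-\Delta^*)^\top]\preceq\Big(1+\frac{Cd^a}{n}\Big)\mathbf V^*. \tag{6}$$

*(ii) Let $K$, $p$ and $P\in\mathcal P_a$ vary with $n$ so that $d^a/n\to0$. Then $\sqrt n(\mathbf V^*)^{-1/2}(\widehat\Delta-\Delta^*)$ converges weakly to $N(0,I_J)$, and $\widehat{\mathbf V}-\mathbf V^*\to0$ in probability.*

*(iii) Under homogeneous missingness, with $\delta_j=g_j-\bar g_j$,*
$$\mathbf V^{\rm IMMRM}-\mathbf V^*\succeq\mathbf L\{\operatorname{diag}(\operatorname{Var}(\delta_j)/\pi_j)-\operatorname{Var}(\delta)\}\mathbf L^\top\succeq0. \tag{7}$$
*With a single stratum, $\mathbf V^*=\mathbf V^{\rm IMMRM}$.*

Theorem 1 places no restriction on the number of missingness patterns, and every participant may have a different one. The completer version has no tuning parameter. The pairwise version is the same under (P2) and (P3), but it uses $\gamma$. If no valid $\gamma$ is known, one can let it decrease to zero sufficiently slowly. Asymptotic normality then still follows from (5), because $\varphi_i$ does not depend on $\gamma$.

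IMMRM itself does not satisfy Theorem 1.

**Proposition 1.** *Consider two-arm equal simple randomization with one stratum and $p=0$. Let $K\to\infty$ and $K/n\to0$. For small enough $\gamma$, there are distributions in $\mathcal P_1$ with homogeneous monotone missingness for which*
$$\widehat\Delta^{\rm IMMRM}-\Delta^*=-\{12/5+o_p(1)\}K/n+O_p(n^{-1/2}).$$

Thus, for $\sqrt n\ll K\ll n$, IMMRM need not be $\sqrt n$-consistent, whereas CF-MMRM attains the variance (2).

### 5.2 How large the trial must be

Throughout this subsection, we consider two arms with equal allocation, one stratum, $p=0$, and any design satisfying Assumption 2. Let $\mathcal N_a\subset\mathcal P_a$ consist of the distributions with homogeneous missingness and Gaussian outcomes having the same covariance in both arms. On $\mathcal N_a$, both MMRM and IMMRM are correctly specified, and $V^*=V^{\rm IMMRM}$.

**Theorem 2.** *There are absolute constants $\gamma_0,c,C>0$ with the following property. Let $a\in\{1,2,3\}$, $\gamma\le\gamma_0$, $K\ge C$ and $\tau\in(0,\infty]$. Every estimator $\widetilde\Delta$ satisfies*
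$$\sup_{P\in\mathcal N_a}E\min\Big\{\frac{n(\widetilde\Delta-\Delta^*)^2}{V^{\rm IMMRM}},\ \tau\Big\}\ \ge\ 1+c\min\Big(1,\frac{K^a}{n}\Big)-\frac{C}{\min(\tau,n)}. \tag{8}$$
*This holds even if the missingness distribution is known. For $a=2$ and any fixed $q\ge3$, it also holds, with constants depending on $q$, when every $q-1$ visits must be jointly observed with probability at least $\gamma$.*

**Corollary 1.** *Let $\gamma\le\gamma_0$ and $a\in\{1,2,3\}$.*

*(i) If $K\ge C$ and $K^a\le cn$, then*
$$c\,\frac{K^a}{n}\le\inf_{\widetilde\Delta}\sup_{P\in\mathcal P_a}\Big\{\frac{nE(\widetilde\Delta-\Delta^*)^2}{V^*}-1\Big\}\le C\,\frac{K^a}{n}.$$

*(ii) Let $K=K_n$. There is an estimator for which $\sqrt{n/V^*}\,(\widetilde\Delta-\Delta^*)$ converges weakly to $N(0,1)$ along every sequence in $\mathcal P_a$ if and only if $K^a/n\to0$.*

The examples in the proof explain the exponents. Using the intermediate outcomes optimally requires a regression on of order $K$ variables. An average over of order $K$ visits can have noise variance of order $1/K$, so a pattern of probability $1/K$ can carry a fixed share of the information. Under (P2), the regression may then have to be learned from only about $n/K$ participants. Under (P3), these participants can be further divided among of order $K$ patterns, each needing its own regression.

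The eigenvalue bound in Assumption 1(c) cannot be dropped under (P2) or (P3). Without it, the worst-case relative excess stays bounded away from zero as $n\to\infty$, even for $K=6$ (Section C.2).

### 5.3 Special case: a fixed number of visits

Let MMRM-I and MMRM-II denote MMRM without and with visit-by-covariate interactions. For est $\in$ {ANCOVA, MMRM-I, MMRM-II}, let $\widetilde{\mathbf V}^{\rm est}$ and $\mathbf V^{\rm est}$ be the asymptotic covariances under simple and stratified randomization.

**Corollary 2.** *Fix a distribution satisfying the assumptions of Theorem 1 of Wang and Du (2021), with finite fourth moments and nonsingular $\Omega_{js}$. Under simple or stratified randomization, the completer version of CF-MMRM has asymptotic covariance $\mathbf V^*$, and*
$$\widetilde{\mathbf V}^{\rm est}\succeq\mathbf V^{\rm est}\succeq\mathbf V^{\rm IMMRM}\succeq\mathbf V^*.$$

The first two inequalities are the theorem of Wang and Du. The rest follows from Theorem 1, since such a distribution lies in $\mathcal P_1$ for some $\gamma$. With two arms, the middle term of (7) equals $\operatorname{Var}(\pi_0\delta_1+\pi_1\delta_0)/(\pi_0\pi_1)$, so the last inequality is strict whenever this is positive.

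## 6 Discussion

The precision guaranteed by IMMRM for a fixed number of visits remains available with many visits and without complete records. The sample size needed depends on which visits are observed together. Keeping a fixed fraction of complete records lowers the worst-case requirement from order $K^3$ to order $K$. Ensuring overlap for sets of any fixed size $q-1\ge2$ lowers it only to order $K^2$.

The results have several limits. They do not cover missingness that depends on past outcomes, or on covariates other than the stratum. The benchmark $\mathbf V^*$ uses linear adjustment, and nonlinear methods can improve on it for non-Gaussian outcomes, although Theorem 2 applies to those methods too. The lower bounds are worst-case statements, so particular covariance structures or missingness distributions may need fewer participants. Finally, we have not optimized the constants or studied the estimator numerically.

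# Supplementary Material

## A Notations

We write $|x|$ for the Euclidean norm and $|x|_\Omega^2=x^\top\Omega x$. A matrix indexed by a subset of coordinates acts on vectors supported on that subset.

Let $\mathcal G$ be generated by $S^n$, $A^n$ and $M_1,\dots,M_n$. By Assumptions 1(a,b) and 2, the records are independent given $\mathcal G$. Moreover, given $\mathcal G$, the observed part of $U_i(j)$ has the corresponding marginal law of $U(j)$ given $S=S_i$.

As a Schur complement of $\Omega_{js}$, the matrix $\Sigma_{js}$ satisfies $\Sigma_{js}\succeq\gamma I$ and has diagonal entries at most $\gamma^{-1}$.

We use two known facts.

**(F1)** Under Assumption 1(c), the sample covariance of $x^\top U(j)$ and $y^\top U(j)$ from $m\ge0$ records in stratum $s$ has mean squared error at most $C|x|_{\Omega_{js}}^2|y|_{\Omega_{js}}^2/(m+1)$. This follows from the variance formula for a sample covariance and the Cauchy–Schwarz inequality.

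**(F2)** (Oliveira, 2013, Theorem 3.1.) Let $Z_1,\dots,Z_m$ be independent, identically distributed positive semidefinite $d\times d$ matrices with mean $\Omega$. Suppose that $\{E(x^\top Z_1x)^2\}^{1/2}\le h\,x^\top\Omega x$ for all $x$, where $h>1$. Then for $\delta\in(0,1)$, with probability at least $1-\delta$,
$$m^{-1}\sum_iZ_i\succeq\Big(1-7h\sqrt{\{d+2\log(2/\delta)\}/m}\Big)\Omega.$$

## B Lemmas

The first lemma is a form of the Gauss–Markov theorem. Compare Lemma 1 in the supplement of Wang and Du (2021).

**Lemma 1.** *In (1), $H$ is invertible, $E[u(M)]=e_K$, and $(\Sigma u(m))_t=\lambda_t$ whenever $m_t=1$. Moreover,*
$$v=E|u(M)|_\Sigma^2=\min\{E|w(M)|_\Sigma^2:\ w(m)\text{ is supported on }m,\ E[w(M)]=e_K\},$$
$$\Sigma_{KK}\le v\le\Sigma_{KK}/P(M_K=1),\qquad P(M_t=1)\lambda_t^2\le\Sigma_{tt}v.$$

*Proof.* If $x^\top Hx=0$, then $x$ vanishes on every pattern of positive probability, so $x=0$. The next two claims follow from the definitions.

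For any admissible $w$, we have $E[w^\top\Sigma u]=E[w]^\top\lambda=v$. Hence $E|u|_\Sigma^2=v$ and $E|w|_\Sigma^2=v+E|w-u|_\Sigma^2$. Jensen's inequality gives $v\ge\Sigma_{KK}$, and $w(m)=m_Ke_K/P(M_K=1)$ gives the upper bound. Finally, $m_t\lambda_t^2\le\Sigma_{tt}|u(m)|_\Sigma^2$ by Cauchy–Schwarz, and we take expectations. ∎

Let $\Gamma_{js}\in\mathbb R^{K\times p}$ be the slope matrix of $Y(j)$ on $X$ in stratum $s$. For $S_i=s$, put
$$\tilde u_{ij}=I\{A_i=j\}u_{js}(M_i)/\pi_j,\qquad w^*_{ij}=\big(\Gamma_{js}^\top(e_K-\tilde u_{ij}),\ \tilde u_{ij}\big)\in\mathbb R^d.$$
Then $w^*_{ij}$ is supported on $O_{ij}$, and
$$\varphi_{ij}=w_{ij}^{*\top}\{U_i(j)-\nu_{js}\}+e_d^\top\nu_{js}-\mu_j. \tag{9}$$

**Lemma 2.** *Let $P\in\mathcal P_3$, let Assumption 2 hold, and let $S_i=s$.*

*(1) There are nonrandom $\kappa_{jks}\in\mathbb R^d$, with entries bounded by $C$, such that for every $x$ supported on $O_{ij}$,*
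$$\operatorname{Cov}(x^\top U_i(j),\varphi_{ik}\mid\mathcal G)=x^\top\kappa_{jks}.$$
*In particular, $x^\top\Omega_{js}w^*_{ij}=x^\top\kappa_{jjs}$.*

*(2) $E[w^*_{ij}\mid S^n]=e_d$, $\ E[|w^*_{ij}|^2_{\Omega_{js}}\mid S^n,A^n]\le C$, and $|w^*_{ij}|^2_{\Omega_{js}}\le Cd$.*

*Proof.* (1) Take
$$\kappa_{jks}=\operatorname{Cov}(U(j),g_k\mid S=s)+I\{j=k\}(0,\lambda_{js}/\pi_j).$$
The residual term of $\varphi_{ik}$ is present only if $A_i=k$, and it is uncorrelated with $X_i$ given $\mathcal G$. It therefore contributes only if $A_i=k=j$. In that case, Lemma 1 shows that its covariance with an observed $Y_{it}(j)$ is $(\lambda_{js})_t/\pi_j$. The entries are bounded by Assumption 1(c) and Lemma 1.

(2) The first claim follows from $E[\tilde u_{ij}\mid S^n]=e_K$. The second follows from $|w^*_{ij}|^2_{\Omega_{js}}=|\tilde u_{ij}|^2_{\Sigma_{js}}+\operatorname{Var}(g_j\mid S=s)$ and Lemma 1. For the third, part (1) gives
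$$|w^*_{ij}|^2_{\Omega_{js}}=w_{ij}^{*\top}\kappa_{jjs}\le\gamma^{-1/2}|w^*_{ij}|_{\Omega_{js}}|\kappa_{jjs}|,$$
and $|\kappa_{jjs}|^2\le Cd$. ∎

**Lemma 3.** *Under the conditions of Theorem 1(i), for every arm $j$ and every cell $\mathcal I$ in stratum $s$, problem (4) is infeasible with probability at most $Ce^{-cn}$, and*
$$E\sum_{i\in\mathcal I}|\widehat w_{ij}-w^*_{ij}|^2_{\Omega_{js}}\le Cd^a.$$

*Proof.* Drop $j$ and $s$ from the notation, and put $N=|\mathcal I|$ and $D_i=\widehat w_i-w_i^*$. For families $x=(x_i)$ and $y=(y_i)$ supported on the sets $O_i$, write $\langle x,y\rangle_B=N^{-1}\sum_{i\in\mathcal I}x_i^\top B_iy_i$, with norm $\|\cdot\|_B$. Define $\langle\cdot,\cdot\rangle_\Omega$ and $\|\cdot\|_\Omega$ in the same way.

*Step 1: exceptional events.* For small constants $c_0,c_1>0$, let $\mathcal E_0$ be the event that $\mathcal I$ and $\mathcal I'$ each contain at least $c_0n$ arm-$j$ participants. It depends only on $(S^n,A^n)$. Let $\mathcal E$ be the event that $\mathcal E_0$ holds and
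$$\widehat p_t:=N^{-1}\sum_{i\in\mathcal I}I\{t\in O_i\}\ge c_1\quad\text{for all }t.$$
If $a=1$, we also require in $\mathcal E$ that $\mathcal I'$ contain $m\ge c_1n$ complete arm-$j$ records and that $\widehat\Omega\succeq\Omega/4$.

The counting conditions fail with probability at most $Ce^{-cn}$, by Assumption 2, Hoeffding's inequality and a union bound over $d\le n$ coordinates. For the last condition, form $\lfloor m/2\rfloor$ disjoint pairs $(U,U')$ of complete records. Then $\widehat\Omega$ dominates one half of the average of $(U-U')(U-U')^\top/2$ over these pairs. Given $\mathcal G$, (F2) applies to these matrices with $h=2\gamma^{-1/2}$ and $\delta=2e^{-cn}$. Since $d\le cn$ with $c$ small, we obtain $P(\mathcal E^c)\le Ce^{-cn}$. Problem (4) is feasible on $\mathcal E$.

Whenever (4) is feasible, we can compare $\widehat w$ with the family that gives weight $Ne_d$ to one participant. Since $B_i\succeq I/n$ and $\Omega\preceq(d/\gamma)I$, this and Lemma 2 give
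$$\sum_i|D_i|_\Omega^2\le Cn^4(1+\widehat\Omega_{dd}).$$
The bound also holds when $\widehat w=0$. Since $E\widehat\Omega_{dd}^2\le C$, Cauchy–Schwarz shows that $\mathcal E^c$ contributes at most $C$ to the expectation. It remains to prove that $E[I_{\mathcal E}\|D\|_\Omega^2]\le Cd^a/n$.

*Step 2: a basic inequality.* Work on $\mathcal E$. Put
$$r=e_d-N^{-1}\sum_iw_i^*,\qquad h_{it}=I\{t\in O_i\}r_t/\widehat p_t,\qquad F_i=B_i-\Omega_{O_iO_i}.$$
The family $x=D-h$ sums to zero. Thus $\langle x,\widehat w\rangle_B=0$ by optimality in (4), and $\langle x,w^*\rangle_\Omega=0$ by Lemma 2(1). It follows that
$$\|x\|_B^2=-\langle x,h\rangle_B-N^{-1}\sum_ix_i^\top F_iw_i^*.$$
Since $B_i\succeq\gamma I/4$, Cauchy–Schwarz gives
$$\|D\|_B^2\le C\|h\|_B^2+CN^{-1}\sum_i|F_iw_i^*|^2. \tag{10}$$

Given $(S^n,A^n)$, the $w_i^*$ are independent with bounded second moments. Let $N_j$ be the number of arm-$j$ participants in $\mathcal I$. The conditional mean of $r$ is
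$$\{1-N_j/(\pi_jN)\}(-\Gamma^\top e_K,\ e_K).$$
The last vector has squared norm at most $\Sigma_{KK}/\gamma\le C$. Also, $|N_j-\pi_jN|\le|n_{js}-\pi_jn_s|+C$. Hence $E[I_{\mathcal E_0}|r|^2]\le C/n$ by Assumption 2.

Now $\|h\|_B^2\le C|r|^2\max_i\operatorname{tr}B_i$, the vector $r$ is $\mathcal G$-measurable, and $E[\max_i\operatorname{tr}B_i\mid\mathcal G]\le Cd$ in both versions. Therefore
$$E[I_{\mathcal E}\|h\|_B^2]\le Cd/n. \tag{11}$$

*Step 3: the case $a=1$.* On $\mathcal E$ we have $\|D\|_\Omega^2\le4\|D\|_B^2$. When $m\ge c_1n$, applying (F1) to each coordinate of $(\widehat\Omega-\Omega)w_i^*$ gives
$$E[|F_iw_i^*|^2\mid\mathcal G]\le C(d/n)|w_i^*|_\Omega^2.$$
The ridge term $w_i^*/n$ is absorbed in this bound. Combining (10), (11) and Lemma 2(2) proves the claim.

*Step 4: the cases $a=2,3$.* Let $f_i$ be the Frobenius norm of $(\widehat\Omega-\Omega)_{O_iO_i}$. The convex set used to define $B_i$ contains $\Omega_{O_iO_i}$, so $\|F_i\|_{\rm op}\le f_i$. Using $f_i\le(1+f_i^2)/2$, $B_i\succeq\gamma I$ and (10), we get
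$$\|D\|_\Omega^2\le\|D\|_B^2+N^{-1}\sum_if_i|D_i|^2\le C\|h\|_B^2+CN^{-1}\sum_if_i^2(|\widehat w_i|^2+|w_i^*|^2). \tag{12}$$
Comparison with the weights $I\{d\in O_i\}e_d/\widehat p_d$ shows that $\|\widehat w\|_B^2\le C$ on $\mathcal E$.

Let $p_{tu}$ be the probability that an arm-$j$ participant in this stratum has coordinates $t$ and $u$ observed. For $Z\sim{\rm Bin}(m,p_{tu})$, we have $E(1+Z)^{-1}\le1/\{(m+1)p_{tu}\}$. So on $\mathcal E_0$, whenever $p_{tu}>0$, (F1) gives
$$E[(\widehat\Omega_{tu}-\Omega_{tu})^2\mid S^n,A^n]\le C/(np_{tu}). \tag{13}$$
Given $(S^n,A^n)$, the matrix $\widehat\Omega$ is independent of the patterns in $\mathcal I$.

If $a=2$, then every $f_i^2$ is at most $\|\widehat\Omega-\Omega\|_F^2$, which has conditional mean at most $Cd^2/n$ by (13). Also, $N^{-1}\sum_i|\widehat w_i|^2\le C$ on $\mathcal E$. The claim follows from (11), (12) and Lemma 2(2).

If $a=3$, use $P(t,u\in O_i\mid S^n,A^n)\le p_{tu}$. The factor $p_{tu}$ cancels in (13), and pairs with $p_{tu}=0$ do not contribute. Hence $E[f_i^2\mid S^n,A^n]\le Cd^2/n$ on $\mathcal E_0$.

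Next, the first-order condition for (4) gives a vector $\widehat\lambda$ with $(B_i\widehat w_i)_t=\widehat\lambda_t$ for all $t\in O_i$. By Cauchy–Schwarz, $\widehat\lambda_t^2\le\gamma^{-1}\widehat w_i^\top B_i\widehat w_i$ for such $t$. Averaging over $i$ gives $\widehat p_t\widehat\lambda_t^2\le C$. Thus $|\widehat w_i|^2\le|\widehat\lambda|^2/\gamma^2\le Cd$ on $\mathcal E$. Lemma 2(2) gives $|w_i^*|^2\le Cd$ as well. Now (11) and (12) yield the bound $Cd^3/n$. ∎

The next lemma concerns a single sample and uses its own notation. Its proof adds to the van Trees argument (Gill and Levit, 1995) a second score that is orthogonal to every estimation error. The use of higher-order scores goes back to Bhattacharyya (1946), and Kim et al. (2024) combine the two ideas in another problem. Here the second score comes from rotations.

**Lemma 4.** *Let $(y,z)$ be a centered nonsingular Gaussian vector of $K$ visits, where $z\sim N(0,I_k)$ and $k\ge2$. Suppose that all variances are at most 4, and that visit $K$ belongs to $y$ and has variance at least 1. Let $M$ be an independent pattern that observes $z$ entirely or not at all, and observes each visit with probability at least $\gamma_1>0$.*

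*Let $v$ be given by (1), and let $v'$ be the same quantity after $z$ is deleted. Let $b$ be the gradient in $z$ of the log conditional density, given $z$, of the observed part of $y$. Set $b=0$ if $z$ is missing or none of $y$ is observed. Suppose that $E[|b|^2\mid M]\le1$ and $E[bb^\top]\preceq\beta I$.*

*We observe $n$ independent copies of $M$ and of the selected entries of $\mu+(y,Oz)$. The orthogonal matrix $O$ and the vector $\mu\in[-C,C]^K$ are unknown. Then every possibly randomized estimator $T$ satisfies*
$$\sup_{\mu,O}E\min\Big\{\frac{n(T-\mu_K)^2}{v},\tau\Big\}\ge1+\frac{(\sqrt{v'}-\sqrt v)^2}{v}\cdot\frac{k}{12k+8n\beta}-\frac C{\min(\tau,n)},$$
*where $C$ depends only on $\gamma_1$.*

*Proof.* *Step 1: the prior.* Take $\lambda=(\lambda_y,\lambda_z)$ and $u=(u_y,u_z)$ from (1). By Lemma 1, $1\le v\le C$, $\lambda_K=v$ and $\max_t|\lambda_t|\le C$. When $m$ observes $z$, we have $\lambda_z=\operatorname{Cov}(z,u(m)^\top(y,z))$, and so $|\lambda_z|^2\le|u(m)|^2_\Sigma$. Averaging gives $|\lambda_z|^2\le v/\gamma_1$.

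Put $\alpha_i=u_z(M_i)$ and $\bar\alpha=E|\alpha_i|^2$. The weights $u_y$ are admissible in Lemma 1 for the problem without $z$. By Minkowski's inequality, $\sqrt{v'}\le\sqrt v+\sqrt{\bar\alpha}$. Since $v'\ge v$,
$$\bar\alpha\ge(\sqrt{v'}-\sqrt v)^2. \tag{14}$$

Let $h=\min\{1,(\tau v/4n)^{1/2}\}$. Draw the following independently:

- $O$ from Haar measure;
- $\theta$ from the density $h^{-1}\cos^2(\pi\theta/2h)$ on $[-h,h]$;
- each coordinate of $\mu_z$ from the same density with $h$ replaced by 1.

Set $\mu_y=\theta\lambda_y/v$, so that $\mu_K=\theta$. Clip $T$ to $[-h,h]$. The clipped estimator's loss $n(T-\theta)^2/v$ is at most the original truncated loss. It therefore suffices to bound $nE(T-\theta)^2/v$ from below for bounded $T$, where $E$ now includes the prior. We may condition on any auxiliary randomization. Let $f$ be the joint density of parameters and data.

*Step 2: the location score.* Let $(y_i,z_i)$ be record $i$ after subtracting $\mu$ and undoing the rotation. Its observed entries are functions of the data and the parameters. Then
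$$\{v\partial_\theta+(O\lambda_z)^\top\nabla_{\mu_z}\}\log f=\Psi+\Psi_0,\qquad\Psi=\sum_iu(M_i)^\top(y_i,z_i),$$
where $\Psi_0$ comes from the prior. We have $E\Psi^2=nv$ and
$$E\Psi_0^2=\pi^2(v^2/h^2+|\lambda_z|^2)\le Cnv/\min(\tau,n).$$
Integration by parts gives $E[(T-\theta)(\Psi+\Psi_0)]=v$.

*Step 3: the rotation score.* For $r<t$, let $\partial_{rt}$ be the derivative at $x=0$ along $O\exp\{x(e_re_t^\top-e_te_r^\top)\}$, with the data and $\mu$ held fixed. Write $(z\wedge x)_{rt}=z_rx_t-z_tx_r$. Then $\partial_{rt}(x^\top z_i)=(z_i\wedge x)_{rt}$ for fixed $x$, and $\sum_{r<t}\partial_{rt}^2z_i=-(k-1)z_i$. Since the density of $z$ is rotation invariant,
$$\Xi:=(\partial_{rt}\Psi)_{r<t}=\sum_iz_i\wedge\alpha_i,\qquad(\partial_{rt}\log f)_{r<t}=\sum_iz_i\wedge b_i.$$
Records with $z$ missing contribute zero to both sums. Define
$$Q=f^{-1}\sum_{r<t}\partial_{rt}(\Xi_{rt}f)=-(k-1)\sum_i\alpha_i^\top z_i+\sum_{i,l}\langle z_i\wedge\alpha_i,\ z_l\wedge b_l\rangle.$$
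The Haar integral of $\partial_{rt}F$ is zero for every smooth $F$, and $T-\theta$ does not depend on $O$. Therefore
$$E[(T-\theta)Q]=0,\qquad E[\Psi Q]=-E|\Xi|^2=-n(k-1)\bar\alpha.$$

Given the parameters and patterns, the vectors $z_1,\dots,z_n,b_1,\dots,b_n$ are independent and centered, because $b_i$ is linear in the Gaussian residual of $y_i$ given $z_i$. Thus $\Psi$ and $Q$ have mean zero given the parameters, and both are orthogonal to $\Psi_0$. The same independence gives
$$EQ^2=(k-1)^2n\bar\alpha+\sum_{i,l}E\langle z_i\wedge\alpha_i,\ z_l\wedge b_l\rangle^2.$$
A term with $i=l$ is at most $E[|z_i|^4|\alpha_i|^2|b_i|^2]\le k(k+2)\bar\alpha$. For $i\ne l$, the inner product equals $z_i^\top\{(\alpha_i^\top b_l)I-b_l\alpha_i^\top\}z_l$. Its second moment is
$$E[(k-2)(\alpha_i^\top b_l)^2+|\alpha_i|^2|b_l|^2]\le2k\bar\alpha\beta.$$
Hence $EQ^2\le n\bar\alpha(3k^2+2nk\beta)$.

*Step 4: conclusion.* For every real $x$, we have $v=E[(T-\theta)(\Psi+\Psi_0+xQ)]$. Apply Cauchy–Schwarz with $x=(k-1)/(3k^2+2nk\beta)$, and use $(k-1)^2\ge k^2/4$. This gives
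$$v^2\le E(T-\theta)^2\Big\{nv+E\Psi_0^2-\frac{n\bar\alpha k}{12k+8n\beta}\Big\}.$$
The lemma follows from (14) and the inequality $1/t\ge2-t$ for $t>0$. ∎

## C Proofs

### C.1 Proof of Theorem 1

**Outline of the proof.** Lemma 3 bounds the distance between $\widehat\mu-\mu$ and the average of the $\varphi_i$. Lemma 2 shows that this remainder is uncorrelated with that average, up to an exponentially small error. These two facts give the finite-sample bounds. We then prove the limit theorem and compare covariances.

*Part (i).* Put $D_{ij}=\widehat w_{ij}-w_{ij}^*$ and $\bar\varphi=n^{-1}\sum_i\varphi_i$. For a cell $\mathcal I$, let $s$ denote its stratum. By (4) and (9),
$$\widehat\mu_j-\mu_j=\bar\varphi_j+\sum_{\mathcal I}\rho_{j\mathcal I}+\rho_j',\qquad\rho_{j\mathcal I}=n^{-1}\sum_{i\in\mathcal I}D_{ij}^\top\{U_i(j)-\nu_{js}\}.$$
Here $\rho_j'$ is the sum of $-|\mathcal I|e_d^\top\nu_{js}/n$ over the infeasible cells. It is bounded, and it is nonzero with probability at most $Ce^{-cn}$.

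Condition on $\mathcal G$ and the records outside $\mathcal I$. The $D_{ij}$, $i\in\mathcal I$, are then fixed, and the summands of $\rho_{j\mathcal I}$ are independent and centered. Thus $E\rho_{j\mathcal I}=0$, and Lemma 3 gives $E\rho_{j\mathcal I}^2\le Cd^a/n^2$. There are at most $2/\gamma$ cells, so the bias bound and (5) follow.

Under the same conditioning, Lemma 2(1) shows that $\rho_{j\mathcal I}\bar\varphi_k$ has mean $n^{-2}\sum_{i\in\mathcal I}D_{ij}^\top\kappa_{jks}$. In a feasible cell, $\sum_iD_{ij}=\sum_i(e_d-w_{ij}^*)$. Therefore, by Lemma 2(2),
$$E\Big[\bar\varphi_k\sum_{\mathcal I}\rho_{j\mathcal I}\Big]=n^{-2}\sum_{i=1}^nE[(e_d-w_{ij}^*)^\top\kappa_{jkS_i}]+O(e^{-cn})=O(e^{-cn}).$$

Write $\varphi_i=\zeta_i+\eta(S_i)$, where $\eta_j(s)=e_d^\top\nu_{js}-\mu_j$. Given $(S^n,A^n)$, the $\zeta_i$ are independent and centered. The $\eta(S_i)$ are independent, centered and bounded. Hence the $\varphi_i$ are uncorrelated and $n\operatorname{Var}(\mathbf L\bar\varphi)=\mathbf V^*$. The left side of (6) therefore differs from $\mathbf V^*$ by a matrix of norm at most $Cd^a/n$. Lemma 1 and (3) give $\gamma I\preceq\mathbf V^*\preceq CI$, which proves (6).

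*Part (ii).* We use a conditioning argument as in Bugni et al. (2019). By Assumption 1(c) and Lemma 2(2),
$$E[|\zeta_i|^4\mid S^n,A^n]\le C\sum_jE[|w^*_{ij}|^4_{\Omega_{jS_i}}\mid S^n,A^n]\le Cd.$$
The conditional covariance of $\zeta_i$ is a bounded function of $(S_i,A_i)$. Since $n_{js}/n-\pi_jP(S=s)\to0$ in probability, the average of these covariances is $\operatorname{Var}(\zeta_1)+o_p(1)$.

Since $d/n\to0$, Lyapunov's theorem shows that the conditional characteristic function of $n^{-1/2}\sum_i\zeta_i$ at $x$ is $\exp\{-x^\top\operatorname{Var}(\zeta_1)x/2\}+o_p(1)$. The sum $n^{-1/2}\sum_i\eta(S_i)$ is a function of $S^n$ and obeys the central limit theorem for bounded arrays. Hence the characteristic function of $\sqrt n\bar\varphi$ is $\exp\{-x^\top\operatorname{Var}(\varphi_1)x/2\}+o(1)$. Passing to subsequences along which the bounded covariance matrices converge, and using (5), proves asymptotic normality.

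For the variance estimator, $|\widehat\nu_{js}-\nu_{js}|^2=O_p(d/n)$, and $n^{-1}\sum_i|\widehat w_{ij}|^2=O_p(1)$ by Lemmas 2 and 3. For $S_i=s$,
$$\widehat\varphi_{ij}-\varphi_{ij}=D_{ij}^\top\{U_i(j)-\nu_{js}\}+(e_d-\widehat w_{ij})^\top(\widehat\nu_{js}-\nu_{js})-(\widehat\mu_j-\mu_j).$$
It follows that $n^{-1}\sum_i|\widehat\varphi_i-\varphi_i|^2=O_p(d^a/n)$. Chebyshev's inequality given $(S^n,A^n)$, with the fourth-moment bound above, gives $n^{-1}\sum_i\varphi_i\varphi_i^\top-\operatorname{Var}(\varphi_1)=o_p(1)$. Thus $\widehat{\mathbf V}-\mathbf V^*=o_p(1)$.

*Part (iii).* Let $Z(j)\in\mathbb R^K$ be the stratum-specific predictor of $Y(j)$ minus the pooled predictor of Section 4.1, so that $Z_K(j)=\delta_j$. The two regression spaces are nested. Hence $Z(j)$ is orthogonal to $R(j)$ and to all pooled predictors, and
$$\bar\Sigma_j=E[\Sigma_{jS}]+\operatorname{Var}(Z(j)),\qquad\operatorname{Var}(g)=\operatorname{Var}(\bar g)+\operatorname{Var}(\delta).$$
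Let $\bar u$ be the weights (1) for $\bar\Sigma_j$. Under homogeneous missingness, they are admissible in every stratum. Lemma 1 and Jensen's inequality give
$$\bar v_j=\sum_sP(S=s)E|\bar u(M)|^2_{\Sigma_{js}}+E[\bar u(M)^\top\operatorname{Var}(Z(j))\bar u(M)]\ge E[v_{jS}]+\operatorname{Var}(\delta_j).$$
Subtracting (3) from (2) gives the first inequality in (7). The second is the Cauchy–Schwarz bound $\operatorname{Var}(\sum_jx_j\delta_j)\le\sum_jx_j^2\operatorname{Var}(\delta_j)/\pi_j$. With one stratum, (2) and (3) coincide. ∎

### C.2 Proof of Theorem 2

Take $Y(1)=\mu+(y,Oz)$ as in Lemma 4, $Y(0)=-Y(1)$, and $M(0)=M(1)=M$. Changing the signs of the control records turns the trial into the sample of Lemma 4, together with the independent vector $A^n$. We have $\Delta^*=2\mu_K$. Since $z$ is observed entirely or not at all, $v$ is unchanged by $O$, and $V^{\rm IMMRM}=4v$.

It suffices to find, for each $a$ and all large $K$, an instance of Lemma 4 that satisfies (P$a$) with an absolute constant and
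$$\operatorname{Var}(y,z)\succeq cI,\qquad v'-v\ge c,\qquad k/\beta\ge cK^a. \tag{15}$$
Indeed, the resulting distributions lie in $\mathcal N_a$ for small $\gamma_0$. Also $v\le v'\le C$ by Lemma 1, so Lemma 4 gives (8). Below, $\epsilon,\xi,\xi',\epsilon_t,\eta_t$ and $z_t$ are independent standard normal variables.

**The case $a=1$.** Let $k=K-1$ and $Y_K=z_1+\epsilon$. Always observe $z$, and observe $Y_K$ with probability $1/2$. Then $v'=4$. The linear form $z_1+2M_K(Y_K-z_1)$ has admissible weights, so $v\le3$. Finally, $b=M_K\epsilon e_1$, so we may take $\beta=1$. Thus (15) holds.

**Blocks.** For a centered Gaussian variable $G$, a *block on $G$* is a set of $\ell$ visits $G+\eta_t-\bar\eta$, $t=1,\dots,\ell$. Each block has its own $\eta_t$ and is observed entirely or not at all. An orthogonal transformation maps it to $\sqrt\ell\,G$ and $\ell-1$ independent standard normal contrasts.

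In both remaining cases, the final visit is $Y_K=G_1+\epsilon$, and it is observed exactly when the block on $G_1$ is. Change coordinates to the contrasts, $\epsilon$, the block averages and the other visits. Then $H$ splits into diagonal blocks for the contrasts, for $\epsilon$, and for the rest. Hence
$$v=v_G+1/P(M_K=1),\qquad v'=v_G'+1/P(M_K=1),$$
where $v_G$ and $v'_G$ refer to the reduced vector with target $G_1$. The contrasts and $\epsilon$ do not affect $b$.

**The case $a=2$.** Fix $q\ge3$, and put $\ell=\lfloor(K-1)/(q+1)\rfloor$ and $k=K-1-q\ell\ge\ell$. Let $\Pi=I_q-11^\top/q$, and let $F\sim N(0,\Pi)$ be independent of the other variables. Use $q$ blocks, on the entries of
$$G=F+1_q(\xi+z_1)/\sqrt\ell.$$
Always observe $z$. With probability $1/\ell$, observe all blocks. Otherwise, omit one block chosen uniformly. Any $q-1$ visits are then jointly observed with probability at least $1/q$.

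For the eigenvalue bound, put $x'=x+x_Ke_1/\sqrt\ell$. Then
$$\operatorname{Var}(\sqrt\ell\,x^\top G+x_KY_K+x_z^\top z)=x_K^2+\ell|\Pi x'|^2+(1^\top x')^2+|x_z+(1^\top x')e_1|^2.$$
This is at least $c(|x|^2+x_K^2+|x_z|^2)$.

For the variance gap, let $H_\ell(\sigma^2)=E[V_M(\Pi+\sigma^211^\top/\ell)]$, where $M$ now selects blocks. We have
$$(\Pi+\sigma^211^\top/\ell)^{-1}=\Pi+\ell\,11^\top/(q^2\sigma^2),$$
and every proper principal submatrix of $\Pi$ is nonsingular. Hence, as $\ell\to\infty$,
$$H_\ell(\sigma^2)\to H_0+11^\top/(q^2\sigma^2),$$
where $H_0$ is the average of $V_m(\Pi)$ over the $q$ incomplete patterns. This matrix is positive definite and permutation invariant, so $H_01=h_01$ for some $h_0>0$.

By definition, $v_G'=e_1^\top H_\ell(2)^{-1}e_1$. Applying the optimal weights to $G-1_qz_1/\sqrt\ell$ and adding $z_1/\sqrt\ell$ gives $v_G\le e_1^\top H_\ell(1)^{-1}e_1+1/\ell$. Therefore
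$$\liminf_{\ell\to\infty}(v'-v)\ge\frac1q\Big\{\frac1{h_0+1/(2q)}-\frac1{h_0+1/q}\Big\}>0.$$

Finally, $b$ is a multiple of $e_1$ with conditional variance $1^\top V_M(\Pi+11^\top/\ell)1/\ell$. This equals 1 for the complete pattern. For the other patterns, it is at most $1^\top V_M(\Pi)1/\ell=q(q-1)/\ell$. So for $\ell\ge q^2$ we have $E[|b|^2\mid M]\le1$ and may take $\beta=q^2/\ell$. Then $k/\beta\ge cK^2$. Taking $q=3$ gives absolute constants.

**The case $a=3$.** Put $\ell=\lfloor(K-1)/4\rfloor$ and $k=K-1-3\ell\ge\ell$. Let $G_1$ be an independent standard normal variable. Use blocks on $G_1$ and on $G_2=G_1+\xi/\sqrt\ell$, and $\ell$ further visits
$$y_t=\xi+\xi'+z_t+\epsilon_t,\qquad t=1,\dots,\ell.$$
Let $\omega=(1-1/\ell)/4$. The first two columns below define the missingness distribution. In the third, $x$ is a real number, and $\bar y$ and $\bar z$ are averages over $t\le\ell$.

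| Observed | Probability | Linear form |
|---|---|---|
| block 1 and $Y_K$ | $\omega$ | $(1-x)G_1/\omega$ |
| block 2 | $\omega$ | $xG_2/\omega$ |
| $y_1,\dots,y_\ell$ | $\omega$ | $-x\bar y/(3\omega\sqrt\ell)$ |
| $z$ | $\omega$ | $x\bar z/(3\omega\sqrt\ell)$ |
| both blocks, $Y_K$, $z$ and $y_t$ | $\ell^{-2}$ for each $t$ | $x\ell\{G_1-G_2+(y_t-z_t)/(3\sqrt\ell)\}$ |

For $\ell\ge2$, each visit is observed with probability at least $1/8$.

For the eigenvalue bound, the variance of $\sqrt\ell(x_1G_1+x_2G_2)+x_KY_K+\sum_tw_ty_t+x_z^\top z$ is
$$x_K^2+\{\sqrt\ell(x_1+x_2)+x_K\}^2+(x_2+1^\top w)^2+(1^\top w)^2+|w|^2+|x_z+(w,0)|^2.$$
This is at least $c(x_1^2+x_2^2+x_K^2+|w|^2+|x_z|^2)$.

For the variance gap, average the coefficients in the third column over patterns. The result is 1 for $G_1$ and 0 for every other variable, so these weights are admissible. The last form equals $x\sqrt\ell(-2\xi+\xi'+\epsilon_t)/3$ and has variance $2x^2\ell/3$. The third and fourth rows contribute $O(1/\ell)$. Lemma 1 gives
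$$\limsup_{\ell\to\infty}v_G\le\min_x\{4(1-x)^2+4x^2+\tfrac23x^2\}=\tfrac{28}{13}.$$

Now delete $z$, and let $H'$ be the matrix (1) for $(G_1,G_2,y_1,\dots,y_\ell)$. For $r=(1,x,0,\dots,0)$, Cauchy–Schwarz gives $v_G'\ge1/(r^\top H'r)$. Since $\operatorname{Var}(\xi\mid y_t)=3/4$,
$$r^\top H'r=\omega+\frac{\omega x^2}{1+1/\ell}+\frac1\ell\Big\{1+\frac43\ell(1-x)^2\Big\}\to\frac14+\frac{x^2}4+\frac43(1-x)^2.$$
The minimum of the limit is $35/76$. Hence $\liminf v_G'\ge76/35>28/13$.

Finally, $b=(\xi'+\epsilon_t)e_t/2$ in the $t$-th pattern of the last row, and $b=0$ otherwise. Thus $E[|b|^2\mid M]\le1/2$, and we may take $\beta=1/(2\ell^2)$. Then $k/\beta\ge cK^3$, which completes the proof. ∎

*Remark.* In the case $a=2$, take $q=3$ and $k=2$, and replace each block by the single visit on which it is built. Then $K=6$ and $\ell$ is a free parameter. All the calculations remain valid except the eigenvalue bound, which Lemma 4 does not use. With $\ell=n$, Lemma 4 gives a relative excess of at least $c$ for all large $n$. This proves the last claim of Section 5.2.

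### C.3 Proof of Corollary 1

Part (i) follows from (6) and from (8) with $\tau=\infty$, since $cK^a/n$ absorbs $C/n$ when $K$ is large.

In part (ii), sufficiency is Theorem 1(ii). Conversely, suppose that $K^a/n\ge\varepsilon>0$ along a subsequence, and fix any estimator. For a large enough fixed $\tau$, (8) gives distributions $P_n\in\mathcal P_a$ along which the truncated second moment has lower limit greater than 1. Weak convergence to $N(0,1)$ would force its limit to be at most 1, a contradiction. ∎

## D A counterexample for IMMRM with many visits

*Proof of Proposition 1.* Let $k=K-1$. Let $\sigma$ be uniform on $\{1,2\}$ and independent of $z\sim N(0,I_k)$. In arm 1, let the intermediate outcomes be $Z=\sigma z$ and the final outcome be $Y=2\sigma-3$. Always observe $Z$, and observe $Y$ with probability $1/2$. Let $Y(0)=-Y(1)$ and $M(0)=M(1)$. The covariance matrix is $\operatorname{diag}(\tfrac52I_k,1)$, Assumption 1(c) holds with an absolute $\gamma$, and $\Delta^*=0$.

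By the factorization of the Gaussian likelihood (Anderson, 1957), the IMMRM estimate in arm 1 is
$$\bar Y_c+\widehat s^\top\widehat S^{-1}(\bar Z-\bar Z_c).$$
Here $\bar Z$ is the arm mean and the subscript $c$ denotes means over complete records. The matrix $\widehat S$ and vector $\widehat s$ are the empirical covariances of $Z$ with $Z$ and with $Y$ among those records.

Let $m$ be the arm size and $m_c$ the number of complete records, so that $m/n\to1/2$ and $m_c/n\to1/4$ in probability. Condition on the assignments, the patterns and the $\sigma_i$. The $k$ coordinate pairs of $(\widehat s,\bar Z-\bar Z_c)$ are then independent, identically distributed and centered Gaussian. Their variances are $O_p(1/n)$, and their covariance is
$$\Big(\frac1m-\frac1{m_c}\Big)\frac1{m_c}\sum_{i\text{ complete}}(Y_i-\bar Y_c)\sigma_i^2=-\frac{3+o_p(1)}n,$$
because $E[Y\sigma^2]=3/2$. Since $k\to\infty$, we get $\widehat s^\top(\bar Z-\bar Z_c)=-\{3+o_p(1)\}k/n$, and both vectors have norm $O_p(\sqrt{k/n})$.

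Since $k/n\to0$, Gaussian sample covariance matrices are consistent in operator norm. Applying this separately to the records with $\sigma_i=1$ and $\sigma_i=2$ gives $\|\widehat S-\tfrac52I\|_{\rm op}=o_p(1)$. The arm-1 estimate is therefore $-\{6/5+o_p(1)\}K/n+O_p(n^{-1/2})$. The arm-0 estimate has the same expansion with the opposite sign, and subtraction gives the claim. ∎
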